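# ONE CHAIN, TWO CONSTANTS: THE EXCHANGE RATES BETWEEN TV, VARIANCE, AND MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Total variation, the variance of the output distribution, and mutual information each bound the generalization error. For a fixed algorithm they can differ arbitrarily. We determine how they compare when the algorithm is chosen optimally for the task. For every statistical task on finite alphabets, the least achievable $V_\alpha$ correlation, at any finite $\alpha$, is a Cheeger constant of the chain that resamples the data from a Bayesian posterior. The least achievable mutual information, when small, is a Dirichlet eigenvalue of the same chain. Both characterizations hold up to constants that do not depend on the task. We then find the worst-case cost of passing between the measures. Total variation $\rho$ can be turned into $V_\alpha=O(\rho)$ with $\Theta(\alpha)$ times as many samples. Turning it into mutual information $O(\rho^2)$, the level that gives the same generalization bound, takes $\Theta(1/\rho)$ times as many. In particular, there is a weak learning problem on which the variance bound is $\tilde O(n^{-5/6})$, while the mutual information and conditional mutual information bounds are $\Omega(n^{-2/3})$ for every accurate learner. As applications, we obtain an optimal composition theorem and a direct-sum theorem for replicability.

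## 1 INTRODUCTION

A learner generalizes if its output $W$ depends weakly on its training sample $S$. Xu & Raginsky (2017) measure this dependence by the mutual information (MI), and Steinke & Zakynthinou (2020) by the conditional mutual information (CMI). The paper *One Measure, Many Bounds* (OMMB below; see also Momeni Hamaneh et al., 2026) uses the correlation $V_\alpha$ of Mojahedian et al. (2019). This is total variation (TV) at $\alpha=1$ and $\sum_w\sqrt{\mathrm{Var}_S[p(w|S)]}$ at $\alpha=2$. OMMB reports experiments in which the variance bound beats both the MI and CMI bounds.

Such a comparison may reflect only the algorithm that was tested. An algorithm that publishes its sample with probability $\rho$ has TV of order $\rho$ and arbitrarily large MI, but the defect is easy to remove. We therefore ask about tasks. *If a task can be solved with one of these measures small, how many samples does it take to make another one small?*

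Earlier answers come from the study of replicability (Impagliazzo et al., 2022), which is equivalent to small TV (Kalavasis et al., 2023; Bun et al., 2023). Moran et al. (2023) show that many stability notions define the same learnable binary classes. Bun et al. (2023) convert a replicable algorithm into an $\varepsilon$-perfectly generalizing one at a cost of $\tilde O(1/\varepsilon^2)$ in the sample size. Banihashem et al. (2026) use a conversion of this kind to compose replicable algorithms with nearly linear overhead. These reductions lose logarithmic factors, and their cost does not fall when the original algorithm is very stable. They leave open whether TV and the square root of MI are equivalent at constant cost.

Geometry has entered the subject through specific problems. Hopkins et al. (2024) relate replicable mean estimation to isoperimetric tilings, and Larsen et al. (2026) prove a PAC lower bound from the expansion of a Cayley graph. Information-theoretic lower bounds for replicable estimation appear in arXiv:2612.46744. We show that failure to find a non-expanding set is the only obstruction to stability, for every task. Our use of square-root densities together with correlated sampling comes from work on parallel repetition (Raz, 2011; Barak et al., 2008; Alon & Klartag, 2009). The median-of-means principle goes back to Nemirovsky & Yudin (1983).

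**Contributions.** Our results are the following.

1. **A Characterization for Every Task:** The optimal $V_\alpha$ is a Cheeger constant and the optimal MI is a Dirichlet eigenvalue, each under a least favorable prior (Theorem 3.1).

2. **Optimal Exchange Rates:** TV $\rho$ with $n$ samples yields $V_\alpha=O(\rho/\sqrt k)$ with $O(\alpha kn)$ samples, and MI $O(\rho/k)$ with $O(kn)$ samples (Theorem 4.1). The dependence on each of $\alpha$, $\rho$ and $k$ is optimal.

3. **Composition and Direct Sum:** We determine the worst-case cost of composing replicable algorithms up to constants. We also show that the inverse of the optimal MI counts how many copies of a task can be solved replicably (Theorems 5.1 and 5.2).

4. **A Separation That Holds for All Learners:** On a weak learning problem, the variance bound beats the MI and CMI bounds of every accurate learner by a polynomial factor (Theorem 6.1).

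Section 2 fixes notation. Section 3 states the characterization, and Section 4 the exchange rates. Section 5 treats composition, Section 6 presents the separation, and Section 7 concludes. The appendices contain the proofs.

## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

### 2.1 STATISTICAL LEARNING SETUP

The instance space $\mathcal Z$ and the hypothesis space $\mathcal W$ are finite. None of our general bounds depends on their sizes.

**Definition 2.1.** *A task assigns to each distribution $\mu$ on $\mathcal Z$ a set $G(\mu)\subseteq\mathcal W$ of valid hypotheses, such that $\{\mu:w\notin G(\mu)\}$ is closed for each $w$.*

For agnostic learning, $G(\mu)=\{w:L_\mu(w)<\min L_\mu+\varepsilon\}$, where $L_\mu$ is the population risk. A promise on the distribution, as in realizable learning, estimation or testing, is expressed by setting $G(\mu)=\mathcal W$ outside a closed family.

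A learner is a channel $p(w|S)$ with $S\sim\mu^{\otimes n}$. Its output law is $P_\mu$, with probabilities $p(w)=\mathbb E_S\,p(w|S)$. It has *error* $\beta$ if $P_\mu(W\notin G(\mu))\le\beta$ for all $\mu$.

### 2.2 THE DEPENDENCE MEASURES

For $\alpha\ge1$, let

$$V_\alpha(S;W)=\sum_w\|p(w|S)-p(w)\|_\alpha .$$

This is non-decreasing in $\alpha$. For $\sigma^2$-subgaussian losses, Theorem 4.1 of OMMB and the theorem of Xu & Raginsky (2017) bound the expected generalization gap by

$$\frac{\sigma}{\sqrt n}\,V_2(S;W)\qquad\text{and}\qquad\frac{\sigma}{\sqrt n}\sqrt{2I(S;W)}, \tag{1}$$

respectively. For losses in $[0,1]$, the CMI bound is $\sqrt{2\,\mathrm{CMI}/n}$. Here CMI is the information that $W$ carries about which point of each of $n$ i.i.d. pairs was used for training, given the pairs.

Pinsker's inequality gives $V_1\le\sqrt{2I}$. Also, $I\le\log\sum_w\mathbb E[p(w|S)^2]/q(w)$ for every law $q$. Taking $q(w)\propto\|p(w|S)\|_2$ gives $I\le2\log(1+V_2)$. Hence the first bound in (1) can beat the second only if $V_2<3$, and this is why we study small dependence.

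We use one auxiliary quantity, the *Hellinger variance*

$$H(S;W)=\sum_w\mathrm{Var}_S\sqrt{p(w|S)},\qquad\text{which satisfies}\qquad H\le\min\{V_1,\ I,\ 2\,\mathrm{CMI}\}. \tag{2}$$

The first two bounds hold because $\sum_w(\sqrt{p_w}-\sqrt{q_w})^2$ is at most both $\|p-q\|_1$ and $\mathrm{KL}(p\|q)$. For the third, write $H=\frac12\sum_w\mathbb E(\sqrt{p(w|S)}-\sqrt{p(w|\bar S)})^2$, where $\bar S$ consists of the unused points. Given the pairs, $S$ and $\bar S$ have the same law. So $H$ is at most twice the conditional Hellinger variance, which is at most CMI.

For a learner $A$, we write $V_\alpha(A)$, $I(A)$ and $H(A)$ for the suprema over **all** $\mu$, including those outside any promise. We write $V_\alpha^*(n,\beta)$ and $I^*(n,\beta)$ for the infima of $V_\alpha(A)$ and $I(A)$ over $n$-sample learners with error $\beta$.

**Replicability.** An algorithm is $\tau$-replicable if, for every $\mu$, two runs with the same seed and independent samples disagree with probability at most $\tau$. This implies $V_1\le2\tau$. Conversely, correlated sampling draws from any laws $p,q$ with a shared seed so that the outputs differ with probability at most $\|p-q\|_1$ (Kleinberg & Tardos, 2002). Thus every learner $A$ has a $2V_1(A)$-replicable implementation.

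### 2.3 THE RESAMPLING CHAIN

Let $\pi$ be a finitely supported prior on distributions. Draw $\mu\sim\pi$ and then independent $S,S'\sim\mu^{\otimes n}$. The step $S\to S'$ is a reversible Markov chain, the data-augmentation chain of Tanner & Wong (1987). It draws a distribution from the posterior and then draws fresh data from it. For $\varphi:\mathcal Z^n\to[0,\infty)$, define

$$\mathcal M(\varphi)=\mathbb E\,\varphi(S)^2,\qquad\mathcal E(\varphi)=\tfrac12\mathbb E(\varphi(S)-\varphi(S'))^2=\mathbb E\,\mathrm{Var}[\varphi(S)\mid\mu].$$

**Definition 2.2.** *A pair $(w,\varphi)$ is $\beta$-admissible for $\pi$ if $\mathcal M(\varphi)>0$ and $\mathbb E[\varphi(S)^2\mathbf 1\{w\notin G(\mu)\}]\le\beta\mathcal M(\varphi)$. The Dirichlet eigenvalue of the task is*

$$\lambda_n(\beta)=\sup_\pi\ \inf_{(w,\varphi)\ \beta\text{-admissible}}\frac{\mathcal E(\varphi)}{\mathcal M(\varphi)} .$$

*Its Cheeger constant $h_n(\beta)$ is the same expression with $\varphi$ restricted to indicator functions. An empty infimum is $\infty$.*

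Admissibility is a soft boundary condition: $\varphi$ must live mostly where $w$ is valid. For the indicator of a set $E$, the ratio is the escape probability $\mathbb P(S'\notin E\mid S\in E)$.

## 3 THE CHEEGER–DIRICHLET CHARACTERIZATION

We first state the main theorem and then the two aggregation rules behind it.

### 3.1 A General Characterization of Optimal Stability

**Theorem 3.1.** *For every task, every $n\ge1$, every $\beta>0$ and every finite $\alpha\ge1$:*

*(a) $h_n(2\beta)\le2V_\alpha^*(n,\beta)$ and $\lambda_n(2\beta)\le2I^*(n,\beta)$.*

*(b) If $h_n(\beta)<h$, then $V_\alpha^*\big(2\lceil\alpha\rceil n,\ C(\beta+h)\big)\le Ch$.*

*(c) If $\lambda_n(\beta)<\lambda$, then $I^*\big(3n,\ C(\beta+\lambda)\big)\le C\lambda$.*

The proof is in Appendix B.

**Remark** (Stability Is Local). *The hypothesis of (b) asks very little. Knowing the prior, one must exhibit a single hypothesis and a single set of samples that rarely escapes and on which the hypothesis is usually valid. The set may have exponentially small probability. The conclusion is one learner that is accurate and stable for every distribution.*

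**Remark** (The Role of Pinsker's Inequality). *Under Theorem 3.1, the inequality $V_1^2\le2I$ corresponds to Cheeger's inequality $h^2\lesssim\lambda$. A reverse Pinsker inequality for tasks would correspond to the inequality $\lambda\lesssim h^2$, which Buser (1982) proved under nonnegative curvature. Section 6 shows that it fails for tasks.*

### 3.2 Two Aggregation Rules

Both rules evaluate a learner on independent blocks of data and combine its output probabilities one hypothesis at a time. We write $P'_\mu$ for the output law of the new learner. The first rule takes a median of the probabilities.

**Lemma 3.1.** *Let $A$ use $n$ samples with $V_1(A)\le\rho$, and let $r\ge1$ be an integer. There is a learner $A'$ using $(2r-1)n$ samples such that $V_r(A')\le40\rho$ and, for all $\mu$ and $E\subseteq\mathcal W$,*

$$P'_\mu(E)\le4P_\mu(E)+(8\rho)^r .$$

The second takes a median of means of their square roots.

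**Lemma 3.2.** *Let $A$ use $n$ samples with $H(A)\le\lambda$, where $0<\lambda\le1/4$, and let $k\ge1$ be an integer. There is a learner $A'$ using $3kn$ samples such that $I(A')\le100\lambda/k$ and, for all $\mu$ and $E\subseteq\mathcal W$,*

$$P'_\mu(E)\le6P_\mu(E)+\min\{170(\lambda/k)^2,\ 6e^{-k/200}\}.$$

Both lemmas are proved in Appendix A.

## 4 EXCHANGE RATES AND SPECIAL CASES OF $\alpha$

The aggregation rules let us trade samples for a stronger form of stability.

**Theorem 4.1.** *Suppose a task has an $n$-sample learner with error $\beta$ and $V_1\le\rho\le1/4$. For every integer $k\ge1$ and finite $\alpha\ge1$, it has learners with error at most $C(\beta+\rho^2)$ that achieve*

*(a) $V_\alpha\le C\rho/\sqrt k$ with at most $9\alpha kn$ samples;*

*(b) $I\le C\rho/k$ with $3kn$ samples.*

*Proof.* For (a), Lemma 3.1 with $r=2$ gives $V_2\le40\rho$. Run this learner on one of $k$ independent blocks, chosen uniformly. This preserves $P_\mu$ and divides each $\mathrm{Var}_S[p(w|S)]$ by $k$, so $V_1\le V_2\le40\rho/\sqrt k$. Now apply Lemma 3.1 with $r=\max\{2,\lceil\alpha\rceil\}$. Part (b) follows from (2) and Lemma 3.2. $\square$

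### 4.1 The Finite $\alpha$ Case: One Resource

By (a), all finite orders describe the same resource up to a factor $O(\alpha)$ in the sample size. This factor is necessary.

**Proposition 4.1.** *The task of distinguishing Bernoulli$(1/4)$ from Bernoulli$(3/4)$ has an $n$-sample learner with error $e^{-n/32}$ and $V_1\le4/\sqrt n$. If $N\ge\alpha\ge2$, every $N$-sample learner with error $1/4$ has $V_\alpha\ge c\sqrt{\alpha/N}$.*

### 4.2 The Mutual Information Case: A Different Resource

The two bounds in (1) agree when $I\asymp V_2^2$. By (b), TV $\rho$ can be converted into MI $O(\rho^2)$ with $O(1/\rho)$ times as many samples. Theorem 6.1 shows that $\Omega(1/\rho)$ times as many can be necessary. Thus, allowing constant-factor changes in the sample size and the stated change in the error,

$$(V_2^*)^2\ \lesssim\ I^*\ \lesssim\ V_2^*,$$

and the upper bound cannot be improved.

### 4.3 The $\alpha=\infty$ Case: No Finite Rate

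OMMB calls a learner adaptively density stable with parameter $\gamma$ if $|p(w|S)-p(w|S')|\le\gamma p(w)$ for all neighboring samples. With $N$ samples, this implies $V_\infty\le N\gamma$. No conversion reaches this endpoint.

**Proposition 4.2.** *For every $D$ there is a task that has, for each even $n$, an $n$-sample learner with error $0$ and $V_2\le3/\sqrt n$. Every learner for it with error $1/2$ has $V_\infty\ge D/2-1$, whatever its sample size.*

Both propositions are proved in Appendix C.

## 5 COMPOSITION AND DIRECT SUM

Bun et al. (2023) asked how many samples are needed to solve several replicable tasks at once. Banihashem et al. (2026) start from $m$ algorithms that are $0.0001$-replicable, with sample sizes $n_j$ and error $\beta_0$. They obtain $\tau$-replicability with $O(\tau^{-2}\sum_jn_j\cdot\mathrm{polylog}(m/\tau\beta_0))$ samples and error $O(m\sqrt{\beta_0}\log(m/\tau\beta_0))$. The next theorem removes the logarithmic factor and charges each algorithm in proportion to its instability.

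**Theorem 5.1.** *For $j=1,\dots,m$, let task $j$ on $\mathcal Z$ have an $n_j$-sample learner with error $\beta_j$ and $V_1\le\rho_j\le1/4$. Let $N\ge3\max_jn_j$ and $\Lambda=\sum_j\rho_jn_j/N$.*

*(a) Some $N$-sample learner for all the tasks has $V_1\le35\sqrt\Lambda$. All its answers are valid except with probability*

$$6\sum_j\beta_j+\min\big\{C\Lambda^2,\ 6m\,e^{-cN/\max_jn_j}\big\}.$$

*(b) If all $n_j=n$ and $\rho_j=\rho$, some $N$-sample learner has error $C(\beta_j+\rho^2)$ on each task $j$ and*

$$V_1\le C\min\{m\rho,\sqrt{m\rho}\}\sqrt{n/N}. \tag{3}$$

So $O(\max_jn_j+\tau^{-2}\sum_j\rho_jn_j)$ samples suffice for $\tau$-replicability. Theorem 6.1(c) matches (3) in both of its regimes.

There is also a converse for each individual task. In the *$m$-fold task*, the data are $m$-tuples with an arbitrary law on $\mathcal Z^m$, and answer $j$ must be valid for marginal $j$. Let $V^{(m)}(n,\beta)$ be the infimum of $V_1(A)$ over $n$-sample learners with error $\beta$ on each copy.

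**Theorem 5.2.** *For every task, $V^{(m)}(n,\beta)\le\sqrt{2m\,I^*(n,\beta)}$. Conversely, if $V^{(m)}(n,\beta)<\rho\le1/4$, then*

$$I^*\big(9n,\ C(\beta+\rho)\big)\le C\rho/m .$$

At a fixed small level of replicability, the number of copies that can be solved together is therefore of order $1/I^*$. This gives the optimal MI an operational meaning in terms of TV alone. Both theorems are proved in Appendix D.

## 6 A SEPARATING EXAMPLE

We now give a task on which the advantage of the variance bound cannot be removed by changing the algorithm.

### 6.1 SETUP: WEAK LEARNING UNDER A MARGIN CONDITION

Fix $0<\rho\le1/4$ and $n\ge C\rho^{-3}\log^2(1/\rho)$. Set

$$\eta=\rho/60,\qquad\sinh L=1/\eta,\qquad M=\lceil\eta^{-3}\rceil,\qquad n_0=n/(4M).$$

The constant $C$ is chosen so that $n_0\ge4L^2$.

**Learning Task.** Let $\mathcal Z=\mathcal W=[M]\times\{\pm1\}$. The hypothesis $(i,b)$ predicts $b$ at the point $i$ and abstains elsewhere, with loss $\ell((i,b),(x,y))=(1-by\mathbf 1\{x=i\})/2$. For $t\in[-L,L]^M$, let

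$$\mu_t(i,y)=\frac{1+yt_i/\sqrt{n_0}}{2M}.$$

The promise is that $\mu=\mu_t$ and few points are nearly unbiased:

$$\frac1M\sum_ie^{-t_i^2/2}\le4\eta. \tag{4}$$

Under the promise, $(i,b)$ is valid if its risk is below $1/2$, that is, if $bt_i>0$.

**Learning Algorithm.** Pick a uniformly random point and report its empirical majority label. Give up instead, by a soft threshold, if two independent batches disagree on too many majority labels. The fraction of disagreements is an average over $M$ points, so this test is itself very stable. It makes the learner stable outside the promise too.

### 6.2 RESULTS: LOWER BOUNDS FOR ALL LEARNERS

**Theorem 6.1.** *For this task and every $N\ge n$:*

*(a) Some $n$-sample learner has error at most $\rho$ and $V_1\le\rho$.*

*(b) Every $N$-sample learner with error $1/20$ has $\min\{I,\mathrm{CMI}\}\ge c\rho n/N$ at some $\mu_t$. If $N\le cn/\rho$, this $\mu_t$ can be taken to satisfy (4).*

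*(c) For every $m\ge1$,*

$$V^{(m)}(N,1/100)\ge c\min\Big\{1,\ \min\{m\rho,\sqrt{m\rho}\}\sqrt{n/N}\Big\}.$$

*Proof Sketch.* Give each $t_i$ a prior with density proportional to $\cosh t$. It has two heavy ends joined by a neck of mass about $\eta$. As in Cheeger's dumbbell (Cheeger, 1970), the Cheeger constant and the eigenvalue are both of order $\eta$. Appendix E gives the full proof. $\square$

Take $\rho$ of order $n^{-1/3}\log^{2/3}n$ and apply Lemma 3.1 with $r=2$. This gives the following comparison.

**Corollary 6.1.** *For all large $n$ there is a weak learning problem with the following property. Some $3n$-sample learner with error $o(1)$ has variance bound $O(n^{-5/6}\log^{2/3}n)$ at every distribution. For every $3n$-sample learner with error $1/20$, the MI and CMI bounds are $\Omega(n^{-2/3})$ at some distribution satisfying the promise.*

## 7 CONCLUSION AND FUTURE WORK

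At the level of tasks, the finite-order $V_\alpha$ measures are one resource, a Cheeger constant. Mutual information is a second resource, a Dirichlet eigenvalue. The variance bound can beat every learner's MI bound, and Theorems 4.1 and 6.1 determine how large this advantage can be.

The results have three limitations. The conversions multiply the error probability by a constant and add a term that vanishes with the instability. The aggregation rules need the output probabilities of the learner, so they need not be efficient. Finally, the separation compares generalization bounds and does not concern the true generalization gaps.

We leave the following questions open:

- **Efficient Conversions:** For which learners can Lemma 3.2 be implemented in polynomial time?
- **The Size of Separating Tasks:** Our example needs about $\rho^{-3}$ samples. Is the full separation possible with about $\rho^{-2}$?
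- **General Spaces:** Which regularity conditions extend Theorem 3.1 beyond finite alphabets?

# A PROOFS OF LEMMAS 3.1 AND 3.2

Here and in later appendices, a learner may output an extra symbol $\perp$, which is finally replaced by a fixed hypothesis. Merging outputs does not increase $I$, by data processing, or $V_\alpha$, by the triangle inequality. Fix any $\mu$. The constructions will not depend on it.

We use one fact about the median of real numbers $X_1,\dots,X_{2r-1}$. For any $a$, at least $r$ of them are as far from $a$ as the median is. Therefore, for every $q>0$,

$$|\mathrm{med}(X)-a|^{qr}\le\sum_{|J|=r}\prod_{j\in J}|X_j-a|^q. \tag{5}$$

## A.1 PROOF OF LEMMA 3.1

Let $\hat p_w$ be the median of $p(w|S_j)$ over $2r-1$ independent blocks, and let $Y=\sum_w\hat p_w$. Output $w$ with probability $p'_w=\hat p_w/\max\{Y,1/2\}$, and output $\perp$ with the remaining probability $p'_\perp=(1-2Y)_+$.

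By (5) with $q=1$, independence, and $\binom{2r-1}{r}\le4^r$,

$$\|\hat p_w-p(w)\|_r\le4\,\mathbb E|p(w|S)-p(w)|.$$

Hence $\sum_w\|\hat p_w-p(w)\|_r\le4\rho$ and $\|Y-1\|_r\le4\rho$. Pointwise,

$$|p'_w-p(w)|\le2|\hat p_w-p(w)|+2p(w)|Y-1|,\qquad p'_\perp\le|Y-1|.$$

So $\sum_w\|p'_w-p(w)\|_r+\|p'_\perp\|_r\le20\rho$. Centering each term at its mean costs at most a factor $2$, which gives $V_r\le40\rho$.

Finally, $\hat p_w\le r^{-1}\sum_jp(w|S_j)$, so $\mathbb Ep'_w\le4p(w)$. By Markov's inequality, $\mathbb Ep'_\perp\le\mathbb P(Y<1/2)\le(8\rho)^r$. $\square$

## A.2 PROOF OF LEMMA 3.2

**Step 1: The learner.** Split the data into three groups of $k$ blocks. For $j=1,2,3$, let $u^j_w$ be the average of $\sqrt{p(w|\cdot)}$ over the blocks of group $j$. Let $\hat u_w$ be the median of $u_w^1,u_w^2,u_w^3$. Put

$$a_w=\hat u_w^2,\qquad a_\perp=\big(1/4-\|\hat u\|_2^2\big)_+ .$$

The total weight $|a|$ is at least $1/4$. The learner samples from $a/|a|$.

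**Step 2: Moments of the median.** Write $\delta=\lambda/k$, $\psi_w=\mathbb Eu^1_w$, $\sigma_w^2=\mathrm{Var}\,u_w^1$ and $e=\hat u-\psi$. Then $\sum_w\sigma_w^2\le\delta$ and $\|\psi\|_2^2=1-H\ge3/4$. By (5) with $q=r=2$, we have $\mathbb Ee_w^4\le3\sigma_w^4$. Minkowski's inequality then gives $\mathbb E\|e\|_2^4\le3\delta^2$.

If $a_\perp>0$, then $\|e\|_2\ge(\sqrt3-1)/2$. Thus $\mathbb P(a_\perp>0)\le170\delta^2$.

Since $\|e\|_2^2\le\sum_j\|u^j-\psi\|_2^2$, the same event forces $\|u^j-\psi\|_2\ge1/5$ for some $j$. An average of $k$ independent centered Hilbert-space vectors of norm at most $2$ has norm at least $x$ with probability at most $2e^{-kx^2/8}$ (Pinelis, 1994). So also $\mathbb P(a_\perp>0)\le6e^{-k/200}$.

**Step 3: The output law.** We have $a_w/|a|\le4\hat u_w^2\le2\sum_j(u_w^j)^2$. By Jensen's inequality, its expectation is at most $6p(w)$. Together with Step 2, this proves the bound on $P'_\mu(E)$.

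**Step 4: The information.** Put $b_w=\psi_w^2+\sigma_w^2$ and $b_\perp=\delta$. These weights do not depend on the sample. Coordinates with $b_w=0$ have $a_w=0$ almost surely, and we omit them. Summing over $\mathcal W\cup\{\perp\}$,

$$|a|\,\mathrm{KL}\Big(\frac a{|a|}\Big\|\frac b{|b|}\Big)\le\sum\Big(a\log\frac ab-a+b\Big)\le\sum\frac{(a-b)^2}{b}.$$

For $w\in\mathcal W$, write $a_w-b_w=2\psi_we_w+(e_w^2-\sigma_w^2)$. Step 2 gives $\mathbb Ee_w^2\le\sqrt3\sigma_w^2$ and $\mathbb E(e_w^2-\sigma_w^2)^2\le4\sigma_w^4$. Hence

$$\mathbb E(a_w-b_w)^2\le\big(2\cdot3^{1/4}\psi_w\sigma_w+2\sigma_w^2\big)^2\le11\sigma_w^2b_w .$$

Also $\mathbb E(a_\perp-\delta)^2/\delta\le(170/16+1)\delta\le12\delta$. Mutual information is at most the expected divergence from any fixed law, so $I\le4(11+12)\delta\le100\delta$. $\square$

# B PROOF OF THEOREM 3.1

**Step 1: Part (a).** Fix a prior $\pi$. Suppose a learner has $\pi$-average error at most $\beta$ and $\pi$-average Hellinger variance at most $\lambda$, where $\lambda>0$. Put $\varphi_w=\sqrt{p(w|\cdot)}$. Then

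$$\sum_w\left(\frac{\mathcal E(\varphi_w)}\lambda+\frac{\mathbb E[\varphi_w^2\mathbf 1\{w\notin G(\mu)\}]}\beta\right)\le2=2\sum_w\mathcal M(\varphi_w).$$

Terms with $\mathcal M(\varphi_w)=0$ vanish. So some $w$ with positive mass has its summand at most $2\mathcal M(\varphi_w)$. This pair is $2\beta$-admissible and has ratio at most $2\lambda$. By (2), $\lambda_n(2\beta)\le2I^*(n,\beta)$.

For the Cheeger constant, use $\varphi_{w,u}=\mathbf 1\{p(w|\cdot)>u\}$, summing over $w$ and integrating over $u\in[0,1]$. The total mass is $1$ and the total error is at most $\beta$. The total energy is $\frac12\sum_w\mathbb E|p(w|S)-p(w|S')|\le V_1(A)$. The same averaging argument, together with $V_1\le V_\alpha$, completes (a).

**Step 2: One mixture for all distributions.** Assume $\lambda_n(\beta)<\lambda$. Let $K$ be the set of pairs $(\mu,B)$ with $B\subseteq\mathcal W\setminus G(\mu)$. It is compact by Definition 2.1. For each pair $(w,\varphi)$, define

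$$g_{w,\varphi}(\mu,B)=3\,\mathbb E_\mu\varphi^2-\frac{\mathrm{Var}_\mu\varphi}{\lambda}-\frac{\mathbf 1\{w\in B\}\,\mathbb E_\mu\varphi^2}\beta .$$

This is a linear functional of the finite vector with coordinates $\mu^{\otimes n}(s)\mu^{\otimes n}(s')$ and $\mathbf 1\{w'\in B\}\mu^{\otimes n}(s)$. Let $\mathcal K$ be the convex hull of these vectors as $(\mu,B)$ ranges over $K$. It is compact.

Each point of $\mathcal K$ comes from a finitely supported prior. An admissible pair with ratio below $\lambda$ for that prior makes $g_{w,\varphi}$ at least $\mathcal M(\varphi)>0$ at that point. By compactness, finitely many pairs $(w_j,\varphi_j)$ suffice to make some functional positive at every point of $\mathcal K$. By the minimax theorem, one convex combination of them, with weights $c_j$, is positive on all of $\mathcal K$. Taking $B=\mathcal W\setminus G(\mu)$, we obtain for every $\mu$

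$$\frac1\lambda\sum_jc_j\mathrm{Var}_\mu\varphi_j+\frac1\beta\sum_{j:\,w_j\notin G(\mu)}c_j\mathbb E_\mu\varphi_j^2<3Y_\mu,\qquad Y_\mu:=\sum_jc_j\mathbb E_\mu\varphi_j^2. \tag{6}$$

In particular, $Y_\mu>0$. If instead $h_n(\beta)<h$, the same argument gives (6) with $h$ in place of $\lambda$ and with indicator functions $\varphi_j$.

The size of $Y_\mu$ may vary greatly with $\mu$, so we normalize sample by sample. In any normed space, for $y\ne0$,

$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}. \tag{7}$$

This remains true at $x=0$ if $x/\|x\|$ is read as a fixed unit vector. We take that vector to be nonnegative.

**Step 3: Part (b).** Let $\Phi(S)=(c_j\varphi_j(S))_j$ and $\bar\Phi=\mathbb E_\mu\Phi$, so that $\|\bar\Phi\|_1=Y_\mu$. Draw an index $j$ from $\Phi/\|\Phi\|_1$ and output $w_j$.

For an indicator, $\mathbb E|\varphi-\mathbb E\varphi|=2\mathrm{Var}\,\varphi$. Thus (6) gives $\mathbb E\|\Phi-\bar\Phi\|_1\le6hY_\mu$. By (7), the conditional law of the index is within expected $\ell_1$ distance $12h$ of $\bar\Phi/Y_\mu$. The latter law gives mass at most $3\beta$ to invalid indices. So the learner has $V_1\le24h$ and error at most $3\beta+6h$. Lemma 3.1 with $r=\lceil\alpha\rceil$ proves (b).

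**Step 4: Part (c).** We may assume $\lambda\le1/96$, since otherwise $C(\beta+\lambda)\ge1$ and a constant learner suffices. Let $\Phi(S)=(\sqrt{c_j}\varphi_j(S))_j$ and $\bar\Phi=\mathbb E_\mu\Phi$. Draw $j$ with probability $\Phi_j^2/\|\Phi\|_2^2$.

By (6), $\mathbb E\|\Phi-\bar\Phi\|_2^2\le3\lambda Y_\mu$, and so $\|\bar\Phi\|_2^2\ge Y_\mu/2$. By (7), the Hellinger variance of the index is at most $24\lambda$.

The event $\|\Phi\|_2<\|\bar\Phi\|_2/2$ has probability at most $24\lambda$. On its complement, $\|\Phi\|_2^2\ge Y_\mu/8$. So (6) bounds the probability of an invalid index by $24\beta+24\lambda$. Apply Lemma 3.2 with $k=1$ to the learner that outputs the index, and then replace $j$ by $w_j$. $\square$

# C PROOFS OF PROPOSITIONS 4.1 AND 4.2

**Proposition 4.1.** Let $\bar Z$ be the sample mean. Output "$3/4$" with probability $4\bar Z-3/2$, clipped to $[0,1]$. This probability has standard deviation at most $2/\sqrt n$, so $V_1\le4/\sqrt n$. Hoeffding's inequality bounds the error.

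For the lower bound, let $\mu,\mu'$ have parameters in $[1/4,3/4]$ at distance at most $\sqrt{\alpha/N}$. Then $\chi^2(\mu'\|\mu)\le6\alpha/N$. Let $\alpha'\le2$ be the conjugate exponent, and let $R$ be the likelihood ratio of the $N$-fold products. Monotonicity of the Rényi divergence in its order gives

$$\|R\|_{\alpha'}=\exp\big(ND_{\alpha'}(\mu'\|\mu)/\alpha\big)\le\exp\big(N\chi^2(\mu'\|\mu)/\alpha\big)\le e^6 .$$

By Hölder's inequality, $|P_{\mu'}(w)-P_\mu(w)|\le e^6V_\alpha(A)$. At most $\sqrt{N/\alpha}$ such steps lead from $1/4$ to $3/4$. Along the way, the probability of outputting "$3/4$" rises by at least $1/2$. $\square$

**Proposition 4.2.** Let $\mathcal Z=\mathcal W=[D]$. The promise is that $\mu$ is a point mass, and the valid answer is its location. Choose one of $n/2$ disjoint pairs of examples uniformly. Output their common value if they agree, and $\perp$ otherwise.

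Then $\mathrm{Var}\,p(z|S)\le2\mu(z)^2/n$. The standard deviation of $p(\perp|S)$ is at most the sum of the other standard deviations. So $V_2\le2\sqrt{2/n}$.

Any learner with error $1/2$ has $p(z|z,\dots,z)\ge1/2$ for all $z$. Under the uniform distribution, these samples have positive probability. Hence $V_\infty\ge\sum_z(1/2-p(z))=D/2-1$. $\square$

# D PROOFS OF THEOREMS 5.1 AND 5.2

Suppose learners run on the same sample with independent internal randomness. Their outputs are conditionally independent given $S$. Comparing with the product of the marginals gives

$$I(S;W_1,\dots,W_m)\le\sum_jI(S;W_j),\qquad V_1(S;W_1,\dots,W_m)\le2\sum_jV_1(S;W_j). \tag{8}$$

**Theorem 5.1.** Apply Lemma 3.2 to learner $j$ with $\lambda=\rho_j$ and $k_j=\lfloor N/(3n_j)\rfloor\ge N/(6n_j)$. By (8), the joint information is at most $600\Lambda$. Pinsker's inequality gives $V_1\le35\sqrt\Lambda$. A union bound gives the error, since $\sum_j(\rho_j/k_j)^2\le36\Lambda^2$. This proves (a), and it proves (b) when $m\rho\ge1$.

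When $m\rho<1$, use the first two steps in the proof of Theorem 4.1(a) with $k=\lfloor N/(3n)\rfloor$. Each learner then has $V_1\le40\rho/\sqrt k$, and (8) gives (3). $\square$

**Theorem 5.2.** The first claim follows from (8) and Pinsker's inequality.

For the converse, apply Lemma 3.2 with $k=1$ to an $m$-fold learner with $V_1\le\rho$. The result uses $3n$ samples, has $I\le100\rho$, and has error $\beta'=6\beta+170\rho^2$ on each copy.

Fix a prior $\pi$ for one copy. Draw $\mu_1,\dots,\mu_m$ independently from $\pi$, and sample from their product. Given these distributions, the coordinate samples $S^1,\dots,S^m$ are independent. Therefore

$$\sum_jI(S^j;W\mid\mu_1,\dots,\mu_m)\le I(S;W\mid\mu_1,\dots,\mu_m)\le100\rho .$$

Choose $j$ whose term is at most $100\rho/m$. Build a single-copy learner that places its input in coordinate $j$, simulates the other distributions and samples, and returns $W_j$. The simulated distributions are independent of $(\mu_j,S^j)$, so

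$$I(S^j;W_j\mid\mu_j)\le I(S^j;W\mid\mu_1,\dots,\mu_m)\le100\rho/m .$$

Step 1 of Appendix B uses only averages over $\pi$. Since $\pi$ was arbitrary, it gives $\lambda_{3n}(2\beta')\le200\rho/m$. Theorem 3.1(c) finishes the proof. $\square$

# E PROOF OF THEOREM 6.1

## E.1 THE STABLE LEARNER

**Step 1: Definition.** First suppose the learner receives two independent batches, each of size Poisson$(Mn_0)$. Let $B_i$ and $B_i'$ be the majority labels at $i$ in the two batches, with ties resolved as $+1$. For every $\mu$, these $2M$ variables are independent. Put

$$D=\frac1M\sum_i\mathbf 1\{B_i\ne B_i'\},\qquad d=\mathbb ED,\qquad\text{so that}\qquad\mathrm{Var}\,D\le d/M .$$

Let $\chi$ equal $1$ on $[0,9\eta]$, equal $0$ on $[10\eta,1]$, and be linear in between. With probability $\chi(D)$, output $(i,B_i)$ for a uniform $i$. Otherwise output $\perp$.

**Step 2: Error.** Under $\mu_t$, the label counts at $i$ are independent Poisson variables with means $(n_0\pm t_i\sqrt{n_0})/2$. The Chernoff bound gives

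$$\mathbb P(B_it_i\le0)\le\exp\Big(-n_0\big(1-\sqrt{1-t_i^2/n_0}\big)\Big)\le e^{-t_i^2/2}.$$

Under (4), a uniform $(i,B_i)$ is thus invalid with probability at most $4\eta$, and $d\le8\eta$. By Chebyshev's inequality, $\mathbb P(D>9\eta)\le8/(M\eta)\le8\eta$. The error is at most $12\eta$.

**Step 3: Stability.** Fix any $\mu$, and mark an independent run by tildes. Let $\Delta$ be the $\ell_1$ distance between the two conditional output laws. Then

$$\Delta\le2|\chi(D)-\chi(\tilde D)|+\frac2M\sum_i\mathbf 1\{B_i\ne\tilde B_i\}.$$

If $d\le20\eta$, then $\mathbb E\Delta\le2\eta^{-1}\sqrt{2d/M}+2d\le53\eta$. If $d>20\eta$, then $\mathbb P(D<10\eta)\le4/(Md)\le\eta^2$. In that case both conditional laws are the point mass at $\perp$ except with probability $2\eta^2$, so $\mathbb E\Delta\le4\eta^2$.

**Step 4: Fixed sample size.** Given $n=4Mn_0$ examples, draw the batch sizes internally, and output $\perp$ if their sum exceeds $n$. By Chebyshev's inequality, this has probability at most $2/n\le\eta$. The error becomes at most $13\eta$. Averaging over the batch sizes does not increase the expected $\ell_1$ distance between two runs. Hence $V_1\le53\eta+4\eta\le\rho$, which proves (a).

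## E.2 THE PRIOR AND AN IDENTITY

The lower bounds integrate by parts against a prior, as in the van Trees inequality (Gill & Levit, 1995). Let the $t_i$ be independent with density $\frac\eta2\cosh t$ on $[-L,L]$. Then $\mathbb Ee^{-t_i^2/2}\le\frac\eta2\sqrt{2\pi e}\le2.1\eta$. By Chebyshev's inequality, (4) fails with probability at most $1/(M\eta)\le\eta^2$. So a learner with error $1/20$ outputs a pair $(i,b)$ with $bt_i\le0$ with overall probability at most $1/20+\eta^2\le1/12$.

The Fisher information of $N$ examples about one coordinate $t_i$ is

$$\frac{N}{Mn_0(1-t_i^2/n_0)}\le F:=\frac{6N}n. \tag{9}$$

For a scalar $t\in[-L,L]$, define

$$\kappa=2+\int_{-L}^L\operatorname{sech}u\,du\le6,\qquad g(t)=\operatorname{sech}^2t+\eta-\kappa\eta\mathbf 1\{t\le0\},\qquad x(t)=\frac1{\cosh t}\int_t^Lg(u)\cosh u\,du .$$

The functions $\operatorname{sech}^2t+\eta$ and $\kappa\eta\mathbf 1\{t\le0\}$ both integrate to $\kappa$ against $\cosh t\,dt$. Hence $x(\pm L)=0$ and $|x(t)|\le6\operatorname{sech}t$. Moreover $x'=-g-x\tanh t$ almost everywhere, so $|x'|\le8$. Integration by parts gives $\mathbb E[f'x]=\mathbb E[fg]$ for Lipschitz $f$. For $f\ge0$, this implies

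$$\mathbb E\big[f(t)(\operatorname{sech}^2t+\eta)\big]\le\mathbb E[f'(t)x(t)]+6\eta\,\mathbb E[f(t)\mathbf 1\{t\le0\}]. \tag{10}$$

## E.3 THE INFORMATION LOWER BOUND

Take $f=\psi^2$ in (10), and use $2\psi\psi'x\le\psi^2\operatorname{sech}^2t+36\psi'^2$. This gives

$$\eta\,\mathbb E\psi^2\le36\,\mathbb E\psi'^2+6\eta\,\mathbb E[\psi^2\mathbf 1\{t\le0\}]. \tag{11}$$

For $w=(i,b)$, let $\psi_w(t)=\mathbb E_{\mu_t}\sqrt{p(w|S)}$. It is a polynomial in $t$, and it satisfies

$$\sum_w\psi_w^2=1-H,\qquad\psi_w^2\le P_{\mu_t}(w),\qquad(\partial_i\psi_w)^2\le F\,\mathrm{Var}_{\mu_t}\sqrt{p(w|S)}.$$

The last inequality holds by (9) and Cauchy–Schwarz, because $\partial_i\psi_w$ is the covariance of $\sqrt{p(w|S)}$ with the score.

The prior is symmetric, so we may apply (11) to $\psi_w$ in the variable $bt_i$. Average over the other coordinates and sum over $w$. With $\bar H$ the prior average of $H$,

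$$\eta(1-\bar H)\le36F\bar H+\eta/2 .$$

Thus $\bar H\ge\eta n/(434N)$. By (2), the first claim of (b) follows. Since $H\le1$, the distributions violating (4) contribute at most $\eta^2$ to $\bar H$. This is at most half of the lower bound when $N\le n/(868\eta)$, which proves the second claim.

## E.4 THE COMPOSITION LOWER BOUND

**Step 1: An isoperimetric inequality.** Let $u_1,\dots,u_m$ be independent with density $\frac\eta2\cosh u$ on $[-L,L]$, and let $f(u)\ge0$ be smooth. Put

$$Q=\sum_j\operatorname{sech}^2u_j,\qquad a=600+36m\eta,\qquad R=\Big(a+\sum_jx(u_j)^2\Big)^{1/2}.$$

Then $a\le R^2\le a+36Q$. By Cauchy–Schwarz and the bounds on $x$ and $x'$,

$$\sum_jx(u_j)\,\partial_j(f/R)=\sum_j\frac{x(u_j)\partial_jf}{R}-\frac f{R^3}\sum_jx(u_j)^2x'(u_j)\le\|\nabla f\|_2+\frac{288Q}{a}\cdot\frac fR .$$

Apply (10) to $f/R$ in each coordinate and sum. Since $288/a\le1/2$,

$$\mathbb E\Big[\frac fR\Big(\frac Q2+m\eta\Big)\Big]\le\mathbb E\|\nabla f\|_2+\frac{6\eta}{\sqrt a}\sum_j\mathbb E[f\mathbf 1\{u_j\le0\}].$$

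Because $a\ge36m\eta$, we have $a(Q/2+m\eta)^2\ge(m\eta)^2(a+36Q)$. Therefore

$$\frac{m\eta}{\sqrt a}\,\mathbb Ef\le\mathbb E\|\nabla f\|_2+\frac{6\eta}{\sqrt a}\sum_j\mathbb E[f\mathbf 1\{u_j\le0\}]. \tag{12}$$

**Step 2: A lower bound on $V_2$.** Consider an $N$-sample learner $A$ for the $m$-fold task with error $1/20$ on each copy. Draw parameters $t^1,\dots,t^m$ independently from the prior, and sample from $\bigotimes_j\mu_{t^j}$.

For $w=((i_j,b_j))_{j\le m}$, let $f_w$ be the probability of outputting $w$. View it as a function of $u_j=b_jt^j_{i_j}$, with the other parameters fixed. The scores of the $u_j$ are independent and centered, with variance at most $F$. Hence $\|\nabla f_w\|_2\le\sqrt{F\,\mathrm{Var}_S[p(w|S)]}$.

Apply (12), average over the other parameters, and sum over $w$. For each $j$, we have $\sum_w\mathbb E[f_w\mathbf 1\{u_j\le0\}]\le1/12$. So

$$V_2(A)\ge\frac{m\eta}{2\sqrt{aF}}\ge c\min\{m\rho,\sqrt{m\rho}\}\sqrt{n/N}. \tag{13}$$

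**Step 3: From $V_2$ to $V_1$.** Let an $N$-sample learner have error $1/100$ on each copy and $V_1=\tau$. If $\tau>1/100$, there is nothing to prove. Otherwise, Lemma 3.1 with $r=2$ gives a $3N$-sample learner with $V_2\le40\tau$. Its error on each copy is at most $4/100+(8\tau)^2\le1/20$. Applying (13) to it proves (c). $\square$
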